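\documentclass[fleqn]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\defeq}{\vcentcolon=}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\MI}{\mathbb{I}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sh}{sh}

\title{Hardness of Bicriteria Approximation for\\ Learning DFAs from Confidence Oracles}
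\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}
This report is about fitting a small deterministic finite automaton (DFA) to a
language that can be queried freely but is only approximately regular.
Wu~\cite{wu} formalized the task as learning from a \textit{confidence oracle},
and asked for an efficient algorithm that loses only a polynomial in the number
of states and a constant factor in the error. We show that no such algorithm
exists, under a standard assumption on local pseudorandom generators.

The obstacle is already present for the uniform distribution on strings of one
length, even if the algorithm is handed the entire truth table. For example, it
cannot tell a language that agrees with some $w$-state DFA on $99\%$ of the
strings from one that agrees with no $w^{100}$-state DFA on more than $51\%$.

\subsection{Motivation}
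Membership queries make DFAs learnable~\cite{angluin}, and for this reason they
are used to extract automata from black boxes such as recurrent neural
networks~\cite{weiss}. Such a black box is rarely an exact automaton. If it
deviates from one by independent random noise, learning under the uniform
distribution remains possible~\cite{ron}. One would like the same to hold when
the deviations are few but arbitrary.

There are natural grounds for optimism. The classical hardness results for
DFAs depend on strings whose labels are unavailable or irrelevant, and here
there are none. Moreover, choosing the states that are reached after a fixed
number of symbols is a metric clustering problem, and such problems have
constant-factor approximations. Our result shows that making these choices
consistently along the whole string is much harder than making any one of them.

\subsection{Notation}
The alphabet is $\Sigma=\bits$. For a DFA $A$, we write $|A|$ for its number of
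states and $A(x)\in\{-1,1\}$ for its answer on $x$. For
$f:\bits^L\to\{-1,1\}$, let
\begin{equation*}
  \err(A,f)\defeq\Pr_{x\in\bits^L}[A(x)\neq f(x)].
\end{equation*}
Logarithms are to base $2$, $H$ is Shannon entropy, and $\MI$ is mutual
information. For a modulus $M$ and $a\in\Z_M$, we put
$\chi(a)\defeq\exp(2\pi\mathrm{i}a/M)$.

\subsection{Problem Statement}
A confidence oracle is a map $Q:\Sigma^*\to[-1,1]$ with $\sum_x|Q(x)|=1$. Its
sign is a label and its magnitude is a weight, so the error of a DFA is
\begin{equation*}
  \dist(Q,A)\defeq\sum_{x\,:\,A(x)\neq\sgn Q(x)}|Q(x)|.
\end{equation*}
Given $\eta>0$, let $A^*$ be a smallest DFA with $\dist(Q,A^*)\leq\eta$. The
bicriteria problem of~\cite{wu} is to find $\hat A$ with
$|\hat A|\leq\poly(|A^*|)$ and $\dist(Q,\hat A)\leq c\eta$. The main example
there is the \textit{geometric} oracle, for which
\begin{equation*}
  |Q(x)|=(1-1/\lambda)(2\lambda)^{-|x|}
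\end{equation*}
with a fixed rational $\lambda>1$.

For geometric oracles, $\mathsf{P}=\mathsf{NP}$ would give a solution in time
$\poly(1/\eta)$, so any hardness result needs an assumption. To state ours, fix
a predicate $P:\bits^k\to\bits$, a \textit{key} $\psi\in\bits^n$ and a noise rate
$\zeta$. A \textit{planted sample} consists of a uniformly random tuple
$(\nu_1,\dots,\nu_k)$ of distinct elements of $[n]$, and the bit
$P(\psi(\nu_1),\dots,\psi(\nu_k))$ flipped with probability $\zeta$. In a
\textit{null sample}, the bit is instead uniform and independent of the tuple.

\begin{assumption}
  \label{ass}
  For every integer $s\geq2$ there is a predicate $P$ with the following
  property. For every constant $\zeta>0$, every randomized polynomial-time
  algorithm has advantage at most $1/3$, for all large $n$, in distinguishing
  $n^s$ planted samples with a common uniformly random key from $n^s$ null
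  samples.
\end{assumption}

The noiseless version of this statement says that Goldreich's
generator~\cite{goldreich} achieves every polynomial stretch. It is the main
assumption of Daniely and Vardi~\cite{dv}, and it implies
Assumption~\ref{ass} because a distinguisher can add the noise itself. Taking
$P$ to be a parity, Assumption~\ref{ass} also follows from the usual conjecture
on sparse noisy parities (see~\cite{alekhnovich}). Either one suffices. We use
only uniformly random tuples; this matters because specially chosen expanding
families of tuples can be insecure~\cite{blrs}. The predicate $P$ is necessarily
nonconstant, and by adding a dummy input we may take $k\geq2$.

\subsection{Results}
\begin{theorem}
  \label{thm}
  Suppose Assumption~\ref{ass} holds. For all constants $\eta\in(0,1/4)$ and
  $C\geq1$ there is a $c_0>0$ such that no randomized polynomial-time
  algorithm, given the truth table of $f:\bits^L\to\{-1,1\}$ and an integer
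  $w\geq2^{c_0L}$, distinguishes the following cases.
  \begin{itemize}
  \item \textbf{Yes:} some DFA $A$ with $|A|\leq w$ has $\err(A,f)\leq\eta$.
  \item \textbf{No:} every DFA $A$ with $|A|\leq w^C$ has
    $\err(A,f)\geq1/2-\eta$.
  \end{itemize}
\end{theorem}

Neither error can be moved to its endpoint. The case of error $0$ is decided by
DFA minimization, and a constant function always has error at most $1/2$. The
theorem gives a negative answer to Wu's question.

\begin{corollary}
  \label{cor:wu}
  Suppose Assumption~\ref{ass} holds, and fix $\lambda>1$ and $c,C\geq1$. No
  randomized algorithm, given $\eta$ and a geometric oracle $Q$, runs in time
  $\poly(|A^*|,1/\eta)$ and returns with probability $2/3$ a DFA $\hat A$ with
  \begin{equation*}
    |\hat A|\leq\bigl(|A^*|+\log(1/\eta)\bigr)^C
    \quad\text{and}\quad\dist(Q,\hat A)\leq c\eta.
  \end{equation*}
\end{corollary}

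It also rules out weak agnostic learning of DFAs by DFAs, with membership
queries, under the uniform distribution.

\begin{corollary}
  \label{cor:learn}
  Suppose Assumption~\ref{ass} holds, and fix $\eta\in(0,1/4)$. No randomized
  algorithm, given $w$ and membership queries to $f:\bits^L\to\{-1,1\}$, runs
  in time $\poly(w,L)$ and returns with probability $2/3$ a DFA of error less
  than $1/2-\eta$ whenever some $w$-state DFA has error at most $\eta$.
\end{corollary}

\subsection{Related Work}
Pitt and Warmuth~\cite{pitt} proved that it is $\mathsf{NP}$-hard to approximate
the smallest DFA consistent with a sample to within any polynomial.
Chalermsook, Laekhanukit and Nanongkai~\cite{cln} obtained a nearly optimal gap
in terms of the sample size, and Kristensen and Miltersen~\cite{km} treated
ordered decision diagrams for partial truth tables. These instances can be viewed
as oracles whose confidence vanishes outside a carefully chosen set. In our
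setting the confidence depends only on the length, and the whole difficulty has
to be placed in the labels.

Kearns and Valiant~\cite{kv} showed that learning DFAs from random examples is
cryptographically hard. Daniely and Vardi~\cite{dv} proved this for the uniform
distribution, using the assumption mentioned above. Their targets are exact
automata, which become easy once queries are allowed. Feldman~\cite{feldman}
showed that queries do not help in distribution-free agnostic learning, but that
they can help under the uniform distribution. For that distribution, Gopalan,
Klivans and Meka~\cite{gkm} gave a query algorithm for functions that are close
to a narrow branching program in a sense stronger than ours. Wu~\cite{wu} gave an
efficient procedure with an error bound exponential in $|A^*|$, and solver
encodings that reach error $2\eta$ with no bound on time. We know of no earlier
hardness of approximation for DFAs with queries under uniform or geometric
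weights.

Several tools in the proof are borrowed. Using pseudorandomness against
algorithms that read a truth table goes back to Razborov and Rudich~\cite{rr}.
Our gadget adapts H{\aa}stad's noisy long-code test~\cite{hastad}, with one
function shared among many queries as in Samorodnitsky and Trevisan~\cite{st}.
Reusing randomness across successive blocks comes from extraction from block
sources~\cite{cg}. The tree has the merge-and-reduce shape associated with
Bentley and Saxe~\cite{bs}, and the memory bound is a direct-sum argument in the
style of information complexity~\cite{bjks}.

\section{A Weighted Pointer Gadget}
\label{sec:gadget}
Our hard languages ask an automaton to maintain many sums modulo $M$, each of
$D$ terms. There are so many sums that it can spare only a few bits for each. If
it rounds after every term, the errors accumulate and eventually nothing is
left. The terms will be generated from a large array. When the array is made of
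planted samples, the keys provide a way to round just once. When it is random,
we will show that no method avoids the accumulation. This section describes how
a single term is generated.

Fix powers of two $M$ and $1/\varepsilon$, a number $d$ of \textit{ports}, and a
nonconstant predicate $P$ of arity $k\geq2$. The gadget has two more parameters,
a power of two $J\geq k$ and an integer $b\geq1$. Elements of $[J]$ are called
\textit{slots}, and $\cI$ is the family of $k$-element sets of slots.

An \textit{assignment} $z$ consists of a bit $z(I,c,j)$ for each $I\in\cI$,
$c\in[b]$ and $j\in I$. Let $Z$ be the set of assignments. The \textit{outcome}
of $z$ is the element $P(z)$ of $Y\defeq\bits^{\cI\times[b]}$ given by
\begin{equation*}
  P(z)(I,c)\defeq P\bigl((z(I,c,j))_{j\in I}\bigr),
\end{equation*}
where $I$ is listed in increasing order. For $y\in Y$, write
$y_I\defeq(y(I,c))_{c\in[b]}$. The \textit{view} of slot $j$ is
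$\pi_j(z)\defeq(z(I,c,j))_{I\ni j,\,c\in[b]}$, regarded as an element of
$\Lambda\defeq\bits^{b\binom{J-1}{k-1}}$. Note that the views of the slots in $I$
determine $P(z)_I$.

For each outcome $y$, fix an assignment $z_y$ with $P(z_y)=y$. The set of
\textit{pointers} is
\begin{equation*}
  U\defeq\{e:Z\to\Z_M\mid e(z_y)=0\text{ for all }y\in Y\}.
\end{equation*}
Its size $M^{|Z|-|Y|}$ is a power of two, is at least $M^2$, and tends to
infinity with $b$.

A \textit{move} $\omega$ is a uniformly random bit string of fixed length that
encodes the following independent objects:
\begin{itemize}
\item a uniformly random function $h:Z\to\Z_M$;
\item for each port $p\in[d]$, a uniformly random function
  $g_p:\Lambda\to\Z_M$;
\item for each port $p$, a function $\xi_p:Z\to\Z_M$ whose values are
  independent, each uniform with probability $\varepsilon$ and zero otherwise.
\end{itemize}
A slot $j$ and a move $\omega$ determine, for each port, a function $q_p$ and a
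pointer $e_p\in U$:
\begin{equation}
  \label{eq:pointer}
  q_p\defeq h+g_p\circ\pi_j+\xi_p,\qquad
  e_p(z)\defeq q_p(z)-q_p(z_{P(z)}).
\end{equation}
Since $h$ is uniform, each $e_p$ is uniform on $U$. The \textit{weight} of port
$p$ under outcome $y$ is $q_p(z_y)$. For every $z$ with $P(z)=y$, it satisfies
\begin{equation}
  \label{eq:split}
  q_p(z_y)=h(z)+g_p(\pi_j(z))-e_p(z)+\xi_p(z).
\end{equation}
This is the identity that a small automaton will exploit. The first term is
common to all ports. The second depends on $z$ through one slot only. The third
can be tabulated for every pointer before the move is seen, and the last is
usually zero.

An arbitrary automaton could try to tabulate something other than $e_p(z)$. We
therefore call any family $\varphi=(\varphi_p:U\to\Z_M)_{p\in[d]}$ a
\textit{correction}, and define the corrected weights
\begin{equation*}
  \Theta(y,\varphi,j,\omega)\defeq
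  \bigl(q_p(z_y)+\varphi_p(e_p)\bigr)_{p\in[d]}\in\Z_M^d.
\end{equation*}
Let $s\defeq d\log M+1$. An \textit{array of width $m$} consists of an outcome
$y_{\sigma,u}$ for each \textit{row} $\sigma\in\bits^{sm}$ and each $u\in[m]$.

\begin{definition}
  An array of width $m$ is \textbf{generic} if the following holds. Let $\sigma$
  be a uniform row, and let $\varphi_1,\dots,\varphi_m$ be random corrections
  having any joint distribution with $\sigma$. Let a uniform slot $j$ and moves
  $\omega_1,\dots,\omega_m$ be independent of these and of each other. Then the
  vectors $\Theta_u\defeq\Theta(y_{\sigma,u},\varphi_u,j,\omega_u)$ satisfy
  \begin{equation*}
    H(\Theta_1,\dots,\Theta_m\mid j,\omega_1,\dots,\omega_m)\geq m(d\log M-1).
  \end{equation*}
\end{definition}

\begin{prop}
  \label{prop:generic}
  Given $M,\varepsilon,d$ and $P$, there is a $J$ such that for every
  sufficiently large fixed $b$, a uniformly random array of width $m$ is generic
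  with probability $1-o(1)$ as $m\to\infty$.
\end{prop}
\begin{proof}
  See Appendix~\ref{app:generic}.
\end{proof}

In other words, for a random array the weights remain almost incompressible
whatever corrections are made, even by someone who knows the row.

\section{The Hard Languages}
\subsection{Parameters}
Fix $\eta$ and $C$ as in Theorem~\ref{thm}, and let $\gamma\defeq\eta^2$. Choose
the following constants in order, with $K$, $1/\delta$, $M$, $D$ and
$1/\varepsilon$ powers of two:
\begin{equation}
  \label{eq:params}
  \begin{aligned}
    &K\geq8/\eta, &&\Gamma\defeq C(\log K+4)+1,
    &&\log(1/\delta)>64(\Gamma+2)/\gamma^2,\\
    &M\geq\max(K,4/\delta), &&D\geq64/(\delta\gamma)^2,
    &&\varepsilon\leq\eta/(4D).
  \end{aligned}
\end{equation}
Next we choose one gadget for each level $i=D,D-1,\dots,1$, starting from
$d_D\defeq1$. Gadget $i$ has $d_i$ ports and $s_i\defeq d_i\log M+1$. Its
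predicate $P_i$ is given by Assumption~\ref{ass} for the exponent $s_i+1$, and
its parameters $J_i,b_i$ are given by Proposition~\ref{prop:generic}. Let $U_i$ be
its set of pointers, and let $\ell_i$ be the number of bits in one slot and one
move together. We take $b_i$ large enough that
\begin{equation*}
  |U_D|\geq\log M+2D,\qquad
  |U_i|\geq\max(\ell_{i+1},8/\gamma)\quad\text{for }i<D.
\end{equation*}
We then set $d_{i-1}\defeq|U_i|d_i$ and identify $[d_{i-1}]$ with
$U_i\times[d_i]$. Note that $s_i\leq d_{i-1}$.

Let $R_i\defeq|U_{i-1}|$ for $i\geq2$, and let $R_1\geq\ell_1$ be a power of two.
Thus $R_i\geq\ell_i$ for all $i$. Everything so far is a constant. The only
growing parameter is a power of two $m_0$, from which we define
\begin{equation*}
  m_i\defeq R_im_{i-1},\qquad n_i\defeq2^{m_{i-1}},\qquad
  B\defeq m_id_{i-1},\qquad w\defeq2^{DB(\log K+4)}.
\end{equation*}
The value of $B$ is the same for all $i\in[D]$, since
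$m_{i+1}d_i=m_i|U_i|d_i=m_id_{i-1}$. We identify $[m_i]$ with
$[R_i]\times[m_{i-1}]$.

\subsection{Construction}
Suppose we are given, for each $i\in[D]$, an array $y^{(i)}$ of width $m_{i-1}$
for gadget $i$. This array has $n_i^{s_i}$ rows. Consider the ordered tree with
leaves at level $0$ and root at level $D$ in which every node of level $i\geq1$
has $R_i$ children. Each node $v$ of level $i$ owns a segment $X_v$ of the input
and computes from it a table $a_v:[m_i]\times[d_i]\to\Z_M$.

A leaf has an empty segment and an all-zero table. A node $v$ of level $i\geq1$
with children $v_1,\dots,v_{R_i}$ has the segment
\begin{equation*}
  X_v=\sigma_1\,X_{v_1}\;\sigma_2\,X_{v_2}\;\cdots\;\sigma_{R_i}\,X_{v_{R_i}}\;
  j\;\omega_1\cdots\omega_{m_{i-1}},
\end{equation*}
where the $\sigma_r$ are rows of $y^{(i)}$, $j$ is a slot, and the $\omega_u$ are
moves of gadget $i$. Its table is
\begin{equation}
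  \label{eq:table}
  a_v\bigl((r,u),p\bigr)\defeq a_{v_r}\bigl(u,(e_p,p)\bigr)+q_p(z_y),
  \qquad y=y^{(i)}_{\sigma_r,u},
\end{equation}
with $q_p$ and $e_p$ computed from $j$ and $\omega_u$ by~\eqref{eq:pointer}. So
each entry follows a pointer into the table of a child and adds a weight. All
children share the same slot and moves.

The whole input is $X_{\mathrm{root}}$, followed by $u\in[m_D]$ and
$\theta\in\Z_M$. Its label is
\begin{equation*}
  f(X_{\mathrm{root}}\,u\,\theta)\defeq
  \sq\bigl(a_{\mathrm{root}}(u,1)+\theta\bigr),
\end{equation*}
where $\sq$ is $1$ on $\{0,\dots,M/2-1\}$ and $-1$ on the rest of $\Z_M$. Every
field ranges over a set whose size is a power of two, so a uniform input has
independent uniform fields. The input length is $L=\Theta(m_0)$. Hence
$w=2^{\Theta(L)}$, and the truth table of $f$ can be computed from the arrays in
time $2^{O(m_0)}$.

\subsection{Planted arrays}
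\label{sec:planted}
Let $1/\zeta$ be a power of two with $\zeta\sum_i|\cI_i|b_i\leq\eta/40$. To plant
the array of level $i$, fix a key $\psi_{u,I,c}\in\bits^{n_i}$ for each
$u\in[m_{i-1}]$, $I\in\cI_i$ and $c\in[b_i]$. For each row $\sigma$, independently
choose a uniform tuple of distinct \textit{names}
$\nu_1(\sigma),\dots,\nu_{J_i}(\sigma)\in[n_i]$, and define assignments
\begin{equation*}
  z^{(i)}_{\sigma,u}(I,c,j)\defeq\psi_{u,I,c}(\nu_j(\sigma)).
\end{equation*}
Let $y^{(i)}_{\sigma,u}$ be $P_i(z^{(i)}_{\sigma,u})$ with each bit flipped
independently with probability $\zeta$. The point of this definition is that the
single name $\nu_j(\sigma)$ determines the views $\pi_j(z^{(i)}_{\sigma,u})$ for
all $u$.

\begin{prop}
  \label{prop:yes}
  Let $m_0$ be large, and let all $D$ arrays be planted, with any keys. With
  probability at least $9/10$, some DFA $A$ with $|A|\leq w$ has
  $\err(A,f)\leq\eta$.
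\end{prop}
\begin{proof}
  Unfolding~\eqref{eq:table} from an entry of level $i$ gives a \textit{chain}
  with one entry $(u_l,p_l)$ at each level $l\leq i$. Here $u_l=(r_l,u_{l-1})$ and
  $p_{l-1}=(e^{(l)},p_l)$, where $e^{(l)}$ is the pointer followed at level $l$.
  Let $\sigma^{(l)}$, $j^{(l)}$ and $(h^{(l)},g^{(l)},\xi^{(l)})$ be the row, slot
  and move used at that level, and let $z_l\defeq z^{(l)}_{\sigma^{(l)},u_{l-1}}$.
  The nodes visited, the rows, slots and moves used, and the $z_l$ do not depend
  on $p_i$.

  Call an input \textit{clean} if, along the chain of the queried root entry, no
  bit of the $D$ outcomes was flipped and all $\xi^{(l)}_{p_l}(z_l)$ vanish. For a
  clean input, \eqref{eq:split} gives
  \begin{equation}
    \label{eq:three}
    a_{\mathrm{root}}(u,1)=\sum_{l=1}^Dh^{(l)}(z_l)
    +\sum_{l=1}^Dg^{(l)}_{p_l}\bigl(\pi_{j^{(l)}}(z_l)\bigr)
    -\sum_{l=1}^De^{(l)}(z_l).
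  \end{equation}
  The leaf entry of the chain has $p_0=(e^{(1)},\dots,e^{(D)},1)$. The last sum is
  therefore determined by the leaf, the index $(u_0,p_0)$, and the rows
  $\sigma^{(1)},\dots,\sigma^{(D)}$, all of which are read before the leaf is
  reached. We use this formula to define the \textit{offset} of every leaf entry,
  whether or not a chain ends up reaching it.

  The keys and names are hard-wired into the automaton. The \textit{summary} of a
  finished node $v$ of level $i$ consists of:
  \begin{enumerate}
  \item for each entry of $v$, the top $\log K$ bits of the offset at the bottom
    of its chain;
  \item for each $u\in[m_i]$, the exact value of $\sum_{l\leq i}h^{(l)}(z_l)$;
  \item for each internal node of the subtree of $v$, its slot $j$, its moves,
    and the name $\nu_j(\sigma_r)$ for each of its rows $\sigma_r$.
  \end{enumerate}
  The summary of a leaf is computed from rows of its ancestors. The summary of an
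  internal node is computed from those of its children and from its own rows,
  slot and moves. Given $u$, the summary of the root determines the first two
  sums of~\eqref{eq:three} exactly, because item~3 determines all pointers and all
  the required views. It determines the last sum to within less than $M/K$. The
  automaton uses this estimate in place of $a_{\mathrm{root}}(u,1)$.

  We now count bits. A node of level $l$ contributes at most
  $m_{l-1}\ell_l+R_lm_{l-1}\leq2m_l$ bits to item~3, and there are $m_i/m_l$ such
  nodes in the subtree. So a summary has at most $m_i(d_i\log K+\log M+2D)$ bits.
  This is at most $m_id_i(\log K+1)$ for $i<D$, and at most $B(\log K+1)$ for the
  root. At any time, at most $D$ nodes have been started but not finished. For
  such a node of level $i$, the automaton keeps the summaries of its finished
  children (at most $B(\log K+1)$ bits), its rows (at most $m_is_i\leq B$ bits), and
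  its slot and moves (at most $m_i\leq B$ bits). A position counter and the pair
  $(u,\theta)$ take $O(\log m_0)$ further bits. The total is at most
  $DB(\log K+4)=\log w$.

  It remains to bound the error. The expected fraction of inputs whose chain
  meets a flipped bit is at most $\eta/40$. By Markov's inequality, this fraction
  is at most $\eta/4$ with probability at least $9/10$. Which noise value is
  consulted at level $l$ is determined by $u$, the rows, and the slots and moves of
  higher levels. That value is therefore nonzero with probability at most
  $\varepsilon$, for a total of $D\varepsilon\leq\eta/4$. Finally, $\theta$ is
  uniform and independent of the rest of the input, so a shift by less than $M/K$
  changes $\sq$ with probability at most $2/K\leq\eta/4$.
\end{proof}

\subsection{Generic arrays}
\begin{prop}
  \label{prop:no}
  If all $D$ arrays are generic, then every DFA $A$ with $|A|\leq w^C$ has
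  $\err(A,f)\geq1/2-\eta$.
\end{prop}
\begin{proof}
  See Appendix~\ref{app:no}.
\end{proof}

Intuitively, what the automaton knows about a typical entry can only decrease from
one level to the next. If anything is left at the root, then at most levels almost
nothing is lost. At such a level, the state must record to high precision the
automaton's previous estimate plus the new weight. The previous estimates form a
correction, so by genericity this takes about $\log(1/\delta)$ bits per entry. On
average, only $\Gamma$ bits per entry are available.

\section{The Reduction}
\begin{proof}[Proof of Theorem~\ref{thm}]
  Choose $c_0$ so that $w\geq2^{c_0L}$ in our construction. Suppose some algorithm
  distinguishes the two cases, and amplify its success probability to $0.99$. Let
  $\mathcal D$ be the test that takes $D$ arrays, builds $f$, and runs this
  algorithm on $(f,w)$. It takes time $2^{O(m_0)}$, which is polynomial in each
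  $n_i$. By Proposition~\ref{prop:yes}, it accepts planted arrays with probability
  at least $0.89$, whatever the keys. By Propositions~\ref{prop:generic}
  and~\ref{prop:no}, it accepts uniform arrays with probability at most
  $0.01+o(1)$.

  We use a hybrid argument, arranged so that the final advantage is close to $1$.
  A \textit{column} is a tuple $(i,u,I,c)$. It holds the $n_i^{s_i}$ bits
  $y^{(i)}_{\sigma,u}(I,c)$, one for each row $\sigma$. Number the columns
  $1,\dots,T$, where $T=\Theta(m_0)$. For $0\leq t\leq T$ and
  $\alpha=(\alpha_1,\dots,\alpha_D)$ with $0\leq\alpha_i\leq n_i$, define a
  distribution $\mathcal H(\alpha,t)$ on arrays as follows. Choose names as in
  Section~\ref{sec:planted}. Plant the first $t$ columns, using for each column of
  level $i$ an independent uniform key of Hamming weight $\alpha_i$. Fill the other
  columns with uniform bits.

  For large $m_0$ and every $\alpha$, there is a $t$ such that the acceptance
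  probabilities of $\mathcal D$ on $\mathcal H(\alpha,t)$ and
  $\mathcal H(\alpha,t-1)$ differ by at least $1/(2T)$. If column $t$ has level $i$,
  we say that $(\alpha,t)$ \textit{exposes} the Hamming weight $\alpha_i$ at level
  $i$. At some level every Hamming weight is exposed, for otherwise we could form
  $\alpha$ from an unexposed one at each level. Fix a level $i$ that has this
  property for infinitely many $m_0$.

  We now break $P_i$ with noise rate $\zeta$. Given $n_i^{s_i+1}$ samples on $n_i$
  variables, split them into $n_i$ batches, each with one sample per row. For each
  pair $(\alpha,t)$ whose column has the form $(i,u,I,c)$, and for each batch, run
  the following trial.
  \begin{itemize}
  \item Apply a fresh uniform permutation of $[n_i]$ to the tuples of the batch.
  \item Use the tuple of row $\sigma$ as the names $(\nu_j(\sigma))_{j\in I}$, and
    complete all names at random.
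  \item Put the sample bits in column $t$, generate the other columns as in
    $\mathcal H(\alpha,t)$, and run $\mathcal D$.
  \end{itemize}
  Also run $\mathcal D$ on $n_i$ independent draws from $\mathcal H(\alpha,t-1)$.
  Answer ``planted'' if, for some $(\alpha,t)$, the two acceptance frequencies
  differ by at least $1/(4T)$.

  With null samples, the trials for each pair are independent draws from
  $\mathcal H(\alpha,t-1)$. With planted samples and any fixed key of Hamming weight
  $\alpha_i$, they are independent draws from $\mathcal H(\alpha,t)$, since the
  permutation makes the key uniform among those of its Hamming weight. Whatever
  the key, some pair exposes its Hamming weight. There are $\poly(n_i)$ pairs and
  $T=O(\log n_i)$. By Hoeffding's inequality and a union bound, the answer is
  correct with probability $1-o(1)$ in both cases. This happens for infinitely many
  $n_i$, contradicting Assumption~\ref{ass}.
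\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:wu} and~\ref{cor:learn}]
  In an instance of Theorem~\ref{thm}, we may assume that $L$ is large and that
  $w\leq2^{L+1}$, since otherwise the problem is trivial.

  For Corollary~\ref{cor:wu}, apply the theorem with error $\eta_0\defeq1/(8c)$ and
  exponent $2C$. Let $Q$ be the geometric oracle whose sign is $f$ on $\bits^L$ and
  negative elsewhere, and put $\eta\defeq\eta_0(1-1/\lambda)\lambda^{-L}$. In the Yes
  case, adding a length counter shows that $|A^*|\leq(L+2)w$, so
  $|A^*|+\log(1/\eta)\leq w^2$. The supposed algorithm then finds, in time
  $2^{O(L)}$, a DFA with at most $w^{2C}$ states and $\err(\hat A,f)\leq1/8$. In the
  No case no such DFA exists. Running the algorithm with a clock and checking its
  output against the truth table distinguishes the cases.

  For Corollary~\ref{cor:learn}, a learner that runs in time $(wL)^C$ outputs at
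  most $w^{2C}$ states. Apply the theorem with error $\eta$ and exponent $2C$, and
  check the output in the same way.
\end{proof}

\section{Conclusion}
Under Assumption~\ref{ass}, an arbitrarily small constant fraction of adversarial
labels prevents an efficient learner from finding any DFA with a constant
advantage over guessing. This is so even though the distribution is uniform and
every label is available. The proof of Proposition~\ref{prop:no} allows the
transitions to depend on the position in the string, so the same holds for ordered
binary decision diagrams in the given variable order. A polynomial-time extraction
method with a general guarantee must therefore accept an approximation factor
that is not constant, or output something other than these automata.

Two questions remain. First, our assumption is an average-case one, and we have
not shown $\mathsf{NP}$-hardness. Second, the constants in the construction grow
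very quickly with $C$ and $1/\eta$, so the theorem does not identify the best
growing approximation factor that is attainable with polynomially many states.

\newpage
\newpage
\appendix
\section{Proof of Proposition~\ref{prop:generic}}
\label{app:generic}
Put $\kappa\defeq M^{-d}/3$, $\beta\defeq\kappa^2/4$ and
$T\defeq\lceil2/\kappa^2\rceil$. Choose a positive integer $\Delta$ with
$(1-\varepsilon)^\Delta\leq\beta$, and a power of two
$J\geq k\Delta^\Delta/\beta^2$. None of these depends on $b$. Call two outcomes
$y,y'$ \textit{far} if $y_I\neq y'_I$ for every $I\in\cI$. We begin with two lemmas
about a single move.

\begin{lemma}
  \label{lem:far}
  If $y$ and $y'$ are far, then for all corrections $\varphi,\varphi'$,
  \begin{equation*}
    \Pr_{j,\omega}\bigl[\Theta(y,\varphi,j,\omega)=\Theta(y',\varphi',j,\omega)\bigr]
    \leq M^{-d}+\beta.
  \end{equation*}
\end{lemma}
\begin{proof}
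  For $q:Z\to\Z_M$, let $e(q)$ be the pointer obtained from $q$ as
  in~\eqref{eq:pointer}, and put
  \begin{equation*}
    V_p(q)\defeq q(z_y)-q(z_{y'})+\varphi_p(e(q))-\varphi'_p(e(q)).
  \end{equation*}
  The probability in question equals
  $M^{-d}\sum_{t\in\Z_M^d}\E\prod_p\chi(t_pV_p(q_p))$. It is enough to show that each
  expectation with $t\neq0$ has modulus at most $\beta$. Fix a port $p$ with
  $t_p\neq0$, and take the Fourier expansion
  \begin{equation*}
    \Phi(q)\defeq\chi(t_pV_p(q))
    =\sum_{\alpha:Z\to\Z_M}\hat\Phi(\alpha)\,\chi(\langle\alpha,q\rangle),
    \qquad\sum_\alpha|\hat\Phi(\alpha)|^2=1.
  \end{equation*}
  Let $|\alpha|$ be the size of the support of $\alpha$. Say that a slot $j$
  \textit{cancels} $\alpha$ if $\alpha$ sums to zero on every fiber of $\pi_j$.
  Averaging over $g_p$ and $\xi_p$ gives
  \begin{equation*}
    \E[\Phi(q_p)\mid j,h]=\sum_{\alpha\text{ cancelled by }j}
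    \hat\Phi(\alpha)(1-\varepsilon)^{|\alpha|}\chi(\langle\alpha,h\rangle).
  \end{equation*}
  Given $j$ and $h$, the functions $q_1,\dots,q_d$ are independent. So the modulus we
  want to bound is at most $\E_{j,h}\bigl|\E[\Phi(q_p)\mid j,h]\bigr|$. By
  Cauchy--Schwarz and Parseval, its square is at most
  \begin{equation}
    \label{eq:fourier}
    \sum_\alpha|\hat\Phi(\alpha)|^2\,(1-\varepsilon)^{2|\alpha|}
    \Pr_j[j\text{ cancels }\alpha].
  \end{equation}

  Fix $\alpha$ with $\hat\Phi(\alpha)\neq0$. For $I\in\cI$, let
  $Z_I\defeq\{z\mid P(z)_I=y_I\}$. This set is a union of fibers of $P$, and it
  contains $z_y$ but not $z_{y'}$. Adding its indicator function to $q$ therefore
  leaves $e(q)$ unchanged and multiplies $\Phi(q)$ by $\chi(t_p)$. Comparing Fourier
  coefficients,
  \begin{equation}
    \label{eq:mass}
    \sum_{z\in Z_I}\alpha(z)=t_p\neq0\qquad\text{for every }I\in\cI.
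  \end{equation}
  Each slot $j$ partitions the support of $\alpha$ according to the value of
  $\pi_j$. Suppose that $k$ slots, forming a set $I$, all cancel $\alpha$ and all
  induce the same partition. Assignments in one class have the same views at all
  slots of $I$, so each class lies inside $Z_I$ or is disjoint from it. Since
  $\alpha$ sums to zero on each class, this contradicts~\eqref{eq:mass}.

  The support has at most $|\alpha|^{|\alpha|}$ partitions, so at most
  $k|\alpha|^{|\alpha|}$ slots cancel $\alpha$. If $|\alpha|\leq\Delta$, the
  probability in~\eqref{eq:fourier} is thus at most $\beta^2$. If $|\alpha|>\Delta$,
  then $(1-\varepsilon)^{2|\alpha|}\leq\beta^2$. Hence~\eqref{eq:fourier} is at most
  $\beta^2$.
\end{proof}

A \textit{guess} is a function from moves to $\Z_M^d$. For a tuple of guesses
$\mathbf G=(G_j)_{j\in[J]}$, let
\begin{equation*}
  \adv(y,\mathbf G)\defeq\max_\varphi
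  \Pr_{j,\omega}\bigl[\Theta(y,\varphi,j,\omega)=G_j(\omega)\bigr]-M^{-d}.
\end{equation*}

\begin{lemma}
  \label{lem:few}
  For every $\mathbf G$, a uniform outcome $y$ has $\adv(y,\mathbf G)\geq\kappa$ with
  probability at most $T2^{J-b}$.
\end{lemma}
\begin{proof}
  To a function $F(j,\omega)$ with values in $\Z_M^d$, associate the vector
  $v_F(j,\omega,a)\defeq\mathbf 1\{F(j,\omega)=a\}-M^{-d}$. Use the inner product that
  averages over $(j,\omega)$ and sums over $a\in\Z_M^d$. Then
  $\langle v_F,v_{F'}\rangle=\Pr[F=F']-M^{-d}$, and in particular $\|v_F\|\leq1$.

  Suppose $T$ pairwise far outcomes all have advantage at least $\kappa$. Let
  $v_1,\dots,v_T$ be the vectors of their corrected weights, under maximizing
  corrections. By Cauchy--Schwarz and Lemma~\ref{lem:far},
  \begin{equation*}
    \kappa^2\leq\Bigl\|\frac1T\sum_{t=1}^Tv_t\Bigr\|^2\leq\frac1T+\beta
    \leq\frac34\kappa^2,
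  \end{equation*}
  which is impossible. So among the outcomes with advantage at least $\kappa$, a
  maximal pairwise far family has fewer than $T$ members. Every such outcome agrees
  with some member on some $I$. For a given member and a given $I$ this has
  probability $2^{-b}$, and $|\cI|\leq2^J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
  The array has $N\defeq2^{sm}=2^mM^{dm}$ rows. A \textit{scheme} is a family of
  guesses $G_{j,\vartheta,u}$, indexed by $j\in[J]$, $\vartheta\in(\Z_M^d)^m$ and
  $u\in[m]$. Its value on a row is
  \begin{equation*}
    \val(\sigma)\defeq\max_{\vartheta^1,\dots,\vartheta^J}\;
    \frac1m\sum_{u=1}^m
    \adv\bigl(y_{\sigma,u},(G_{j,\vartheta^j,u})_{j\in[J]}\bigr).
  \end{equation*}
  We first show that, with probability $1-o(1)$ over the array,
  \begin{equation}
    \label{eq:schemes}
    \avg_\sigma\val(\sigma)\leq3\kappa=M^{-d}\qquad\text{for every scheme.}
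  \end{equation}
  Fix a scheme and a row. If $\val(\sigma)>2\kappa$, then for some
  $\vartheta^1,\dots,\vartheta^J$, at least $\kappa m$ of the advantages are at least
  $\kappa$. The outcomes in the row are independent, so by Lemma~\ref{lem:few} this
  has probability at most
  \begin{equation*}
    M^{dmJ}\cdot2^m\cdot(T2^{J-b})^{\kappa m}\leq2^{-m}
  \end{equation*}
  once $b$ is a sufficiently large constant. The rows are independent too, so the
  probability that this happens in at least $\kappa N$ rows is at most
  $2^N2^{-\kappa mN}$. The number of guesses is a constant, so there are
  $2^{O(mM^{dm})}=2^{o(N)}$ schemes. A union bound gives~\eqref{eq:schemes}.

  Now fix an array satisfying~\eqref{eq:schemes}, and take random variables as in the
  definition of a generic array. Let $\hat G_u(j,\omega_{<u},\Theta_{<u};\omega_u)$
  be a most likely value of $\Theta_u$ given these arguments, defined arbitrarily on
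  arguments of probability zero. Let $\mu_u$ be the probability that it equals
  $\Theta_u$. The move $\omega_u$ is independent of the row, the corrections, the
  slot and the earlier moves. So, with a fresh move $\omega$,
  \begin{equation*}
    \mu_u=\Pr\bigl[\Theta(y_{\sigma,u},\varphi_u,j,\omega)
    =\hat G_u(j,\omega_{<u},\Theta_{<u};\omega)\bigr].
  \end{equation*}
  Condition on $\omega_1,\dots,\omega_m$. The row is still uniform, and
  $G_{j,\vartheta,u}\defeq\hat G_u(j,\omega_{<u},\vartheta_{<u};\cdot)$ is now a fixed
  scheme. Condition also on the row and the corrections, and let $\vartheta^j$ be the
  value that $(\Theta_1,\dots,\Theta_m)$ takes when the slot is $j$. Only $j$ and
  $\omega$ remain random, and the success probability, averaged over $u$, is at most
  $M^{-d}+\val(\sigma)$. By~\eqref{eq:schemes}, $\avg_u\mu_u\leq2M^{-d}$.

  The later moves $\omega_{>u}$ are independent of
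  $(j,\omega_{\leq u},\Theta_{\leq u})$. The chain rule, the fact that entropy is at
  least min-entropy, and Jensen's inequality now give
  \begin{equation*}
    \begin{aligned}
      H(\Theta_1,\dots,\Theta_m\mid j,\omega_1,\dots,\omega_m)
      &=\sum_uH(\Theta_u\mid j,\omega_{\leq u},\Theta_{<u})\\
      &\geq-\sum_u\log\mu_u\geq m(d\log M-1).
    \end{aligned}
  \end{equation*}
\end{proof}

\section{Proof of Proposition~\ref{prop:no}}
\label{app:no}
Fix generic arrays and a DFA $A$ with $|A|\leq w^C$, and let the input $X$ be
uniform. Let $S_t$ consist of the state of $A$ after $t$ bits, together with all row
bits read so far that belong to unfinished nodes. Then $S_{t+1}$ is a function of
$t$, $S_t$ and the next bit. The rows of one node take at most $B$ bits, so
\begin{equation}
  \label{eq:memory}
  H(S_t)\leq C\log w+DB=\Gamma DB.
\end{equation}
Write $X_{<v}$ for the input preceding $X_v$, and $S_v$ for the value of $S_t$ at the
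end of $X_v$. If $v$ is not the root, let $S_v^*$ be the value of $S_t$ at the end of
the segment of the last child of its parent. Define
\begin{equation*}
  \iota_v\defeq\MI(S_v^*;X_v\mid X_{<v}),\qquad\mathrm{rest}(v)\defeq1-r/R,
\end{equation*}
where $v$ is the $r$th of the $R$ children of its parent. We write $\avg_{v\in i}$
for an average over the nodes of level $i$.

\begin{lemma}
  \label{lem:budget}
  We have
  \begin{equation*}
    \sum_{i=1}^{D-1}\avg_{v\in i}\;\mathrm{rest}(v)\frac{\iota_v}{m_id_i}
    \leq\Gamma D.
  \end{equation*}
\end{lemma}
\begin{proof}
  Fix a leaf, and let $t$ be its position in the input. Call $v$ \textit{waiting} if
  it is an earlier sibling of a node on the path from this leaf to the root. The
  segments of the waiting nodes are disjoint and lie within the first $t$ bits. By
  the chain rule,
  \begin{equation*}
    \sum_{v\text{ waiting}}\MI(S_t;X_v\mid X_{<v})\leq H(S_t).
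  \end{equation*}
  For a waiting node, $S_v^*$ is a function of $S_t$ and of later bits, which are
  independent of the first $t$ bits. Hence $\iota_v\leq\MI(S_t;X_v\mid X_{<v})$. Now
  choose the leaf uniformly. A node $v$ of level $i$ is waiting with probability
  $R_{i+1}\mathrm{rest}(v)$ divided by the number of nodes of level $i$. The lemma
  follows from~\eqref{eq:memory} and $B=R_{i+1}m_id_i$.
\end{proof}

Fix an odd $\tau\in\Z_M$; it is invertible because $M$ is a power of two. For each
entry of a node $v$, define
\begin{equation*}
  \rho_v\defeq\E[\chi(\tau a_v)\mid S_v],\qquad
  \rho_v^*\defeq\E[\chi(\tau a_v)\mid S_v^*],
\end{equation*}
the latter when $v$ is not the root. Let $\cE_i$ and $\cE_i^*$ be the averages of
$\E|\rho_v|^2$ and $\E|\rho_v^*|^2$ over all nodes of level $i$ and all their entries.
These numbers lie in $[0,1]$.

For an entry $((r,u),p)$ of an internal node $v$, we also define $\tilde\rho_v$. It is
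the conditional expectation of $\chi(\tau a_v)$ given $S_{v_r}$ and the part of $X_v$
that follows $X_{v_r}$. That part is independent of the earlier input, and $S_{v_r}$
contains $\sigma_r$. So, in the notation of~\eqref{eq:table},
\begin{equation}
  \label{eq:tilde}
  \tilde\rho_v\bigl((r,u),p\bigr)
  =\chi\bigl(\tau q_p(z_y)\bigr)\,\rho_{v_r}\bigl(u,(e_p,p)\bigr).
\end{equation}
For a node of level $1\leq i\leq D-1$, say that an entry is \textit{sharp} on a given
input if
\begin{equation*}
  |\rho_v^*|^2\geq\gamma/2\quad\text{and}\quad
  |\tilde\rho_v-\rho_v^*|^2\leq\delta^2\gamma/2.
\end{equation*}
Let $\sh(v)$ be the probability that a uniformly chosen entry of $v$ is sharp.

\begin{lemma}
  \label{lem:sharp}
  If $\cE_D\geq\gamma$, then
  \begin{equation*}
    \sum_{i=1}^{D-1}\avg_{v\in i}\sh(v)
    \geq\frac{(D-1)\gamma}2-\frac4{\delta^2\gamma}.
  \end{equation*}
\end{lemma}
\begin{proof}
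  We use the following fact. Let $F$ and $G$ be functions of the first $t$ bits such
  that $G$ determines $S_t$, and let $t'\geq t$. Conditioning in addition on the bits
  after time $t$ does not change $\E[F\mid G]$, and these bits together with $G$
  determine $S_{t'}$. Hence $\E[F\mid S_{t'}]$ is an orthogonal projection of
  $\E[F\mid G]$. In particular, $\rho_v$ and $\rho_v^*$ are orthogonal projections of
  $\tilde\rho_v$.

  Let $v$ have level $i$. In~\eqref{eq:tilde}, the pointer $e_p$ is uniform and
  independent of $S_{v_r}$, so for uniform $p$ the pair $(e_p,p)$ is uniform on
  $[d_{i-1}]$. The average of $\E|\tilde\rho_v|^2$ over level $i$ is therefore
  $\cE_{i-1}$, and so $\cE_{i-1}\geq\cE_i$. The same computation, conditioning instead
  on $S_{v_r}^*$ and on the slot and moves of $v$, gives $\cE_{i-1}^*\geq\cE_i$.

  For $1\leq i\leq D-1$, it follows that $\cE_i^*\geq\cE_{i+1}\geq\cE_D\geq\gamma$.
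  Since $|\rho_v^*|\leq1$, the first condition for sharpness holds with average
  probability at least $\gamma/2$. By Pythagoras, the average of
  $\E|\tilde\rho_v-\rho_v^*|^2$ over level $i$ is
  $\cE_{i-1}-\cE_i^*\leq\cE_{i-1}-\cE_{i+1}$. By Markov's inequality, the second
  condition fails with average probability at most
  $2(\cE_{i-1}-\cE_{i+1})/(\delta^2\gamma)$. The differences $\cE_{i-1}-\cE_{i+1}$ sum
  to at most $2$.
\end{proof}

\begin{lemma}
  \label{lem:cost}
  Every node $v$ of level $1\leq i\leq D-1$ satisfies
  \begin{equation*}
    \iota_v\geq m_id_i\bigl(\sh(v)\log(1/\delta)-2\bigr).
  \end{equation*}
\end{lemma}
\begin{proof}
  Write $X_v=W_1\cdots W_{R_i}\Omega$, where $W_r\defeq\sigma_rX_{v_r}$ and $\Omega$
  consists of the slot and moves of $v$. For each $r$ and $u$, define a correction
  $\varphi^r_u$ as follows. Its value at port $p$ and pointer $e$ is an $a\in\Z_M$ for
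  which the argument of $\chi(\tau a)$ is closest to that of $\rho_{v_r}(u,(e,p))$. We
  break ties by a fixed rule, and take $a=0$ if $\rho_{v_r}(u,(e,p))=0$. Let
  \begin{equation*}
    \Theta^r\defeq\bigl(\Theta(y^{(i)}_{\sigma_r,u},\varphi^r_u,j,\omega_u)
    \bigr)_{u\in[m_{i-1}]},
  \end{equation*}
  with coordinates $\Theta^r_{u,p}\in\Z_M$. Given $X_{<v}$ and $W_{<r}$, the row
  $\sigma_r$ is uniform, the corrections are functions of $W_r$, and $\Omega$ is
  independent of $W_r$. Genericity of $y^{(i)}$ therefore gives
  \begin{equation}
    \label{eq:high}
    H(\Theta^r\mid X_{<v},W_{<r},\Omega)\geq m_{i-1}(d_i\log M-1).
  \end{equation}

  Suppose the entry $((r,u),p)$ is sharp. Then
  $|\tilde\rho_v-\rho_v^*|\leq\delta|\rho_v^*|$, so both numbers are nonzero and their
  arguments differ by at most $\arcsin\delta\leq\pi\delta/2$. By~\eqref{eq:tilde}, the
  arguments of $\chi(\tau\Theta^r_{u,p})$ and $\tilde\rho_v$ differ by at most $\pi/M$.
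  Thus $\chi(\tau\Theta^r_{u,p})$ lies in an arc of length $\pi\delta+2\pi/M$ that is
  determined by $S_v^*$. This leaves at most $\delta M/2+2\leq\delta M$ possible values.
  Spending one bit to say whether the entry is sharp, we obtain
  \begin{equation}
    \label{eq:low}
    H(\Theta^r_{u,p}\mid S_v^*)\leq1+\log M
    -\Pr\bigl[((r,u),p)\text{ is sharp}\bigr]\log(1/\delta).
  \end{equation}

  The variable $\Theta^r$ is a function of $(X_{<v},W_{\leq r},\Omega)$. Applying the
  chain rule in the order $\Omega,W_1,\dots,W_{R_i}$, and then~\eqref{eq:high}
  and~\eqref{eq:low},
  \begin{equation*}
    \begin{aligned}
      \iota_v&\geq\sum_r\MI(S_v^*;W_r\mid X_{<v},W_{<r},\Omega)
      \geq\sum_r\MI(S_v^*;\Theta^r\mid X_{<v},W_{<r},\Omega)\\
      &\geq\sum_r\Bigl(H(\Theta^r\mid X_{<v},W_{<r},\Omega)
      -\sum_{u,p}H(\Theta^r_{u,p}\mid S_v^*)\Bigr)\\
      &\geq m_id_i\sh(v)\log(1/\delta)-m_id_i-m_i.
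    \end{aligned}
  \end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
  We claim that $\cE_D<\gamma$. Suppose not. For $1\leq i\leq D-1$, the fraction of
  nodes of level $i$ with $\mathrm{rest}(v)<\gamma/8$ is at most
  $\gamma/8+1/R_{i+1}\leq\gamma/4$. Lemma~\ref{lem:sharp} and the choice of $D$
  in~\eqref{eq:params} then give
  \begin{equation*}
    \sum_{i=1}^{D-1}\avg_{v\in i}\;\mathrm{rest}(v)\sh(v)
    \geq\frac\gamma8\Bigl(\frac{(D-1)\gamma}4-\frac4{\delta^2\gamma}\Bigr)
    \geq\frac\gamma8\Bigl(\frac{3D\gamma}{16}-\frac{D\gamma}{16}\Bigr)
    =\frac{D\gamma^2}{64}.
  \end{equation*}
  By Lemmas~\ref{lem:budget} and~\ref{lem:cost}, the same sum is at most
  $(\Gamma+2)D/\log(1/\delta)$. This contradicts the choice of $\delta$ and proves the
  claim.

  The claim holds for every odd $\tau$, and we now write $\rho^\tau$ and $\cE_D^\tau$
  to show the dependence. Since $\sq(a+M/2)=-\sq(a)$, we have
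  $\sq(a)=\sum_{\tau\text{ odd}}c_\tau\chi(\tau a)$ with $\sum_\tau|c_\tau|^2=1$. The
  final fields $u$ and $\theta$ are independent of $X_{\mathrm{root}}$, so
  \begin{equation*}
    \E[f(X)\mid S_{\mathrm{root}},u,\theta]
    =\sum_{\tau\text{ odd}}c_\tau\,\chi(\tau\theta)\,\rho^\tau_{\mathrm{root}}(u,1).
  \end{equation*}
  By Parseval's identity in $\theta$, the mean square of this quantity is
  $\sum_\tau|c_\tau|^2\cE_D^\tau<\gamma=\eta^2$. The answer $A(X)$ is a $\pm1$-valued
  function of $(S_{\mathrm{root}},u,\theta)$. By Cauchy--Schwarz,
  $\E[A(X)f(X)]<\eta$, and hence $\err(A,f)>(1-\eta)/2\geq1/2-\eta$.
\end{proof}
\end{document}
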